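# Exact Multi-Layered Perceptrons With Only One Wide Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact multi-layered perceptron for a combinatorial optimization problem often needs an exponentially wide first layer, even if the problem is easy. We ask whether any other layer has to be wide. We show that a two-layered perceptron with $O(N^2\log n)$ outputs locates every point of $\mathbb R^N$ among $n$ given hyperplanes, and that five layers round a real instance to an equivalent rational one. Hence every linear problem that is solvable in polynomial time is solved, on all real instances, by a perceptron with polynomially many nodes outside its first layer. For the knapsack and traveling salesman problems such perceptrons exist if and only if $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.

**Keywords:** Combinatorial Optimization, Complexity, Hyperplane Arrangements, Multi-Layered Perceptrons, Point Location

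## Introduction

Zwietering, Aarts and Wessels [16] construct hard-limiting perceptrons that solve a combinatorial optimization problem on every real instance. Each hidden layer of their networks has at least one node per feasible solution, and they explain this size by the computational complexity of the problem. For the first layer there is a simpler reason: it must contain every hyperplane across which the answer changes. We ask whether the later layers have to be large as well.

To our knowledge this question has not been studied. The general constructions that we know, including the more recent ones of Khalife, Cheng and Basu [8], spend a second-layer node on each polyhedral piece. The obvious ways to save nodes fail. No finite number of digits of the input decides on which side of a slanted hyperplane it lies. Nor can one simply number the pieces and compute the bits of that number, since a two-layered perceptron cannot classify even a pair of opposite quadrants (see [2] for further obstructions).

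Nevertheless, one wide layer is enough. We obtain three results.

1. Every union of cells of $n$ hyperplanes in $\mathbb R^N$ is classified by a four-layered perceptron with $O(N^2\log n)$ nodes in its second layer. The best possible worst-case width of that layer is bounded for $N=2$, and is of order $\log n$ for each fixed $N\ge3$.
2. Every linear combinatorial optimization problem that is solvable in polynomial time has exact perceptrons with polynomially many nodes outside the first layer. This covers the assignment, shortest path and minimum cut problems.
3. For the knapsack and traveling salesman problems the same conclusion is equivalent to $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$, however wide the first layer may be.

The closest earlier results concern other models. Meyer auf der Heide [10] and Meiser [9] locate a point by polynomially many linear tests, and Hopkins et al. [7] do so with a nearly optimal expected number. Frank and Tardos [5] round a vector while preserving the signs of all small integer combinations. Fournier and Koiran [4] use point location to relate real and Boolean complexity. All these procedures are adaptive, whereas the nodes of a layer are fixed in advance and act simultaneously. ReLU networks of polynomial size are known for some optimization problems [6], but they pass real numbers between layers.

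Our proof uses two known ideas. Sorting constraints into groups separated by gaps in magnitude appears in [15] and [7]. Uniform approximation by sampling from a Fourier integral is due to Barron [1]. The new step is that a second-layer node can inspect any one group, however small its magnitude, without being told the others.

Section 1 reduces the question to point location and introduces the groups. Section 2 contains the construction. Section 3 treats the width of the second layer, and Section 4 the consequences for complexity. Some concluding remarks follow.

## 1 Combinatorial Optimization And Point Location

We use the $m$-layered perceptrons ($m$-LPs) of [16]. A node applies $\Theta$ to an affine function of the outputs of the preceding layer, where $\Theta(t)=1$ for $t\ge0$ and $\Theta(t)=0$ otherwise. Only the first layer sees the input, and layer $m$ is the output layer. Logarithms are to base 2.

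A combinatorial optimization problem has instances $x\in I\subseteq\mathbb R^N$, nonempty feasible sets $F(x)\subseteq F\subseteq\{0,1\}^K$ and costs $c(y;x)$. A perceptron is *exact* if it returns an optimal solution for every $x\in I$.

A *cell* of $n$ affine functions on $\mathbb R^N$ is a maximal set on which each of them has a constant sign in $\{-1,0,1\}$. We always take $n\ge\max(N,2)$. If costs and constraints are affine in $x$, the optimal solutions are constant on the cells of the constraints and the cost differences. It therefore suffices to find the cell of $x$.

**Example 1 (Assignment Problem)**
Let $x$ be a $k\times k$ cost matrix, $k\ge3$, and let $\pi$ be a cyclic permutation. If the entries used by neither $\pi$ nor the identity are large, only these two solutions compete. The answer then changes across an open piece of the hyperplane $\sum_i x_{ii}=\sum_i x_{i\pi(i)}$. A perceptron is locally constant off its first-layer hyperplanes, so this hyperplane is one of them. Hence every exact perceptron has at least $(k-1)!$ nodes in its first layer.

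**Question 1** *How many nodes does an exact perceptron need in its second layer, and how many outside its first layer altogether?*

Put $d=N+1$ and $\xi=(x,1)$. Write the affine functions as $a\cdot\xi$, with $a$ in a set $A\subseteq\mathbb R^d\setminus\{0\}$ of size $n$. We assume that $A$ contains the unit vectors, which refines the cells and changes $n$ by at most a constant factor. From now on $\xi$ may be any nonzero vector.

Choose $R\ge2$ such that the coefficients of any $a\in A$ in any basis contained in $A$ have absolute sum at most $R$. We call a quantity *moderate* if it is at most $(nR)^{d^{O(1)}}$.

Given $\xi$, put $W_0=\{0\}$. For $j=1,\dots,d$ let $b_j$ minimize $|a\cdot\xi|$ over $a\in A\setminus W_{j-1}$, and put $W_j=\operatorname{span}(b_1,\dots,b_j)$ and $\lambda_j=|b_j\cdot\xi|$. Then $\lambda_1\le\dots\le\lambda_d$, and

$$\lambda_j\le|a\cdot\xi|\le R\lambda_j\qquad\text{for }a\in A\cap(W_j\setminus W_{j-1}).\tag{1}$$

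In terms of $z=z(\xi)=(a\cdot\xi)_{a\in A}$ we have

$$\lambda_j=\min\Big\{\max_{a\in B}|z_a| \;:\; B\subseteq A\text{ linearly independent},\ |B|=j\Big\}.\tag{2}$$

We use (2) to define $\lambda_j(z)$ for all $z\in\mathbb R^A$.

Put $\lambda_0=0$ and $\lambda_{d+1}=\infty$, and let $j_0$ be the last index with $\lambda_{j_0}=0$. For $j_0\le j\le d$ let $\rho_j=\lambda_{j+1}/\lambda_j$, so that $\rho_{j_0}=\rho_d=\infty$. By (1),

$$A\cap W_j=\{a\in A:|a\cdot\xi|<\lambda_{j+1}\}\qquad\text{if }\rho_j>R.\tag{3}$$

We cut the sequence of indices where the ratio exceeds a threshold. For $s=1,\dots,d$ let $t_s=R+2s$. For $j_0<p\le q\le d$ define

$$\theta_{s,p,q}=\max\big\{0,\ \min\{1,\ \rho_{p-1}-t_s,\ \rho_q-t_s,\ t_s-\rho_p,\dots,t_s-\rho_{q-1}\}\big\},\tag{4}$$

and put $\theta_{s,p,q}=0$ if $p\le j_0$. The interval $[p,q]$ is an *$s$-block* if its *weight* $\theta_{s,p,q}$ is positive, and it is *clear* if its weight is 1. For fixed $s$, distinct $s$-blocks are disjoint.

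The *type* of a block is $T=(W_{p-1},W_q,\sigma)$, where $\sigma_a=\operatorname{sgn}(a\cdot\xi)=\pm1$ for $a\in A\cap(W_q\setminus W_{p-1})$. By (3) it does not depend on the choice of the $b_j$. Replacing $\xi$ by $-\xi$ preserves all weights and changes $T$ into $-T=(W_{p-1},W_q,-\sigma)$. We fix an order on $A$ and call the first entry of $\sigma$ the *sign* of $T$.

**Example 2**
Take the functions $x_1-x_2$, $x_1$, $x_2$ and $1$, and the point $x=(\varepsilon,\varepsilon+\varepsilon^2)$ with $\varepsilon>0$ small. Then $(\lambda_1,\lambda_2,\lambda_3)=(\varepsilon^2,\varepsilon,1)$, and there are three blocks. Their types record that $x_1<x_2$, that $x_1,x_2>0$, and that the constant is positive.

**Lemma 1**
*(i) For every $\xi\neq0$ there is an $s$ such that the clear $s$-blocks partition $\{j_0+1,\dots,d\}$.*

*(ii) For every type $(W',W,\sigma)$ there is a vector $u$ orthogonal to $W'$ with $\operatorname{sgn}(a\cdot u)=\sigma_a$ for all $a\in A\cap(W\setminus W')$.*

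**Proof**
(i) At most $d-1$ ratios are finite, so one of the $d$ disjoint intervals $(t_s-1,t_s+1)$ contains no ratio. Take this $s$.

(ii) Let the type belong to a block $[p,q]$ of $\xi$. Define $u$ by $b_j\cdot u=0$ for $j<p$ and $b_j\cdot u=b_j\cdot\xi$ for $j\ge p$. For $a\in A\setminus W_{p-1}$ we have $|a\cdot u-a\cdot\xi|\le R\lambda_{p-1}<\lambda_p\le|a\cdot\xi|$. □

## 2 Point Location And Two-Layered Perceptrons

A *sign sum* is a finite sum $h(\xi)=\sum_i w_i\operatorname{sgn}(\omega_i\cdot\xi)$. Since $\operatorname{sgn}t=\Theta(t)-\Theta(-t)$, a second-layer node can compare a sign sum with a constant. We first find functions that sign sums approximate uniformly on the whole space. We then show that the signed weight of a block is such a function.

### 2.1 Approximation By Sign Sums

For a function $\phi$ on a real vector space write

$$J\phi(y)=\int_0^\infty\phi(ty)\,\frac{dt}{t}.$$

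All vector norms are maximum norms, and $Q\ge1$.

**Lemma 2** *Let $k\le d$, and let $\phi:\mathbb R^k\to\mathbb R$ be odd, $\Lambda$-Lipschitz and zero outside $[-Q,Q]^k$. For every $\varepsilon>0$ some sign sum is within $\varepsilon$ of $J\phi$ everywhere. Its number of terms is moderate if $\Lambda$, $Q$ and $1/\varepsilon$ are.*

**Proof**
For $0<\eta\le1$ let $\kappa(y)=\prod_i\eta^{-1}(1-|y_i|/\eta)_+$. This function has integral 1, and its Fourier transform is nonnegative with integral $\kappa(0)=\eta^{-k}$. The convolution $\psi=\phi*\kappa$ is odd, $\Lambda$-Lipschitz and zero outside $[-2Q,2Q]^k$. Moreover $|\phi(y)-\psi(y)|\le\Lambda\min(\eta,2\|y\|)$, so

$$|J\phi-J\psi|\le\Lambda\eta\,\big(1+\ln(4Q/\eta)\big).$$

Choose $\eta$ to make this at most $\varepsilon/2$.

By Fourier inversion, $\psi(y)=\int\mu(\omega)\sin(2\pi\omega\cdot y)\,d\omega$ for a real function $\mu$ with

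$$\|\mu\|_1\le\|\phi\|_1\,\eta^{-k}\le\Lambda Q(2Q/\eta)^k.$$

The integrals $\int_0^r\sin(2\pi tv)\,dt/t$ are uniformly bounded and tend to $\frac\pi2\operatorname{sgn}v$ as $r\to\infty$. Dominated convergence gives

$$J\psi(y)=\frac\pi2\int\mu(\omega)\operatorname{sgn}(\omega\cdot y)\,d\omega\qquad\text{for every }y.$$

Replace $\omega$ by $-\omega$ where $\mu(\omega)<0$. Then $J\psi(y)$ is $\frac\pi2\|\mu\|_1$ times the mean of $\operatorname{sgn}(\omega\cdot y)$ under a probability distribution that does not depend on $y$.

By the theorem of Vapnik and Chervonenkis [14], for $0<\delta\le\frac12$ there is a sample of $(k/\delta)^{O(1)}$ points whose relative frequency in every open half-space is within $\delta$ of its probability. Replacing the mean by the sample mean causes an error of at most $\pi\|\mu\|_1\delta$ for every $y$. Choose $\delta$ to make this at most $\varepsilon/2$. If $\Lambda$, $Q$ and $1/\varepsilon$ are moderate, we can take $1/\eta$ and $1/\delta$ moderate. □

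Next we remove the condition of bounded support. For $z,z'\in\mathbb R^A$ define the pseudometric

$$D_Q(z,z')=\max_{a\in A}\ \min\big\{|z_a-z'_a|,\ (Q-|z_a|)_++(Q-|z'_a|)_+\big\}.$$

In each coordinate this is the distance on the circle obtained by identifying all numbers of absolute value at least $Q$. A function that is Lipschitz for $D_Q$ can see that a coordinate is large, but cannot see the sign of such a coordinate.

**Lemma 3** *Let $\Phi:\mathbb R^A\to\mathbb R$ be odd and $\Lambda$-Lipschitz for $D_Q$. Then some sign sum is within $1/10$ of $J\Phi(z(\xi))$ for all $\xi\in\mathbb R^d$. Its number of terms is moderate if $\Lambda$ and $Q$ are.*

**Proof**
For $S\subseteq A$ let $z^S$ be $z$ with all coordinates outside $S$ replaced by $Q$, and put

$$\Phi_S(z)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\Phi(z^{S'}).$$

This function depends only on the coordinates in $S$. It is odd, because $Q$ and $-Q$ are identified. It vanishes if $|z_a|\ge Q$ for some $a\in S$, because the terms then cancel in pairs. Also $\sum_{S\subseteq S_0}\Phi_S(z)=\Phi(z^{S_0})$ for every $S_0\subseteq A$.

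The subsets of $A$ span at most $(n+1)^d$ subspaces $W$. Let $\Psi_W$ be the sum of the $\Phi_S$ with $\operatorname{span}S=W$. Then $\Phi=\sum_W\Psi_W$, and $\Psi_{\{0\}}=0$ since it is constant and odd. From

$$\Psi_W(z)=\Phi(z^{A\cap W})-\sum_{W'\subsetneq W}\Psi_{W'}(z)$$

it follows by induction that $\Psi_W$ has Lipschitz constant at most $\Lambda(n+1)^{d\dim W}$ in the maximum norm.

Choose a basis $B\subseteq A$ of $W$ and put $y=(b\cdot\xi)_{b\in B}$. Then $\Psi_W(z(\xi))=\phi_W(y)$, where $\phi_W$ is odd and has Lipschitz constant at most $R\Lambda(n+1)^{d^2}$. If $\phi_W(y)\ne0$, then $|a\cdot\xi|<Q$ for all $a$ in some subset of $A$ that spans $W$, and hence $\|y\|\le RQ$. Apply Lemma 2 to each $\phi_W$ with $\varepsilon=(n+1)^{-d}/10$, and add the results. □

### 2.2 Reading The Type Of A Block

Fix $s$, $j$ and a set $\mathcal T$ of types that all have the same sign. If $j$ lies in an $s$-block of $\xi$ with weight $\theta$ and type $T$, put $g(\xi)=\theta$ when $T\in\mathcal T$, and $g(\xi)=-\theta$ when $-T\in\mathcal T$. In all other cases put $g(\xi)=0$. The function $g$ is odd and invariant under positive scaling.

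**Lemma 4** *Some sign sum with a moderate number of terms is within $1/10$ of $g(\xi)$ for all $\xi\ne0$.*

**Proof**
Put $G=(R+2d)^d$ and $Q=2G^2$. Regard $g$ as a function on $X=\{z(\xi):\lambda_j=1\}$. We first show that it is Lipschitz for $D_Q$.

Let $z,z'\in X$ satisfy $\delta=D_Q(z,z')\le1/Q$, and let $[p,q]\ni j$ be an $s$-block of $z$. Primes refer to $z'$. The ratios inside the block are less than $t_s$, so $\lambda_i\in[1/G,G]$ for $p\le i\le q$. By (2), the functions $\bar\lambda_i=\min(\lambda_i,Q)$ are 1-Lipschitz for $D_Q$. Hence $\lambda'_i\in[1/(2G),2G]$ for $p\le i\le q$. We establish two facts.

(i) *The weights of $[p,q]$ at $z$ and $z'$ differ by at most $2Q^3\delta$.* Since $t_s+1\le G$, formula (4) depends on each ratio only through $\min(\rho_i,G)$. At both points we have

$$\min(\rho_i,G)=\frac{\bar\lambda_{i+1}}{\max(\bar\lambda_i,\ \bar\lambda_{i+1}/G)}\qquad(p-1\le i\le q).$$

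Numerator and denominator are 1-Lipschitz and lie in $[1/Q,Q]$. This gives (i).

(ii) *If $[p,q]$ is also an $s$-block of $z'$, the two types agree.* Let $i\in\{p-1,q\}$ with $0<i<d$. For $k\le i$ we have

$$|z'_{b_k}|\le\lambda_i+\delta\le\lambda'_i+2\delta<\lambda'_{i+1},$$

because $\lambda'_i<\lambda'_{i+1}/2$ and $4\delta\le1/(2G)\le\lambda'_{i+1}$. By (3), $W_i\subseteq W'_i$, and so $W_i=W'_i$. For $a\in A\cap(W_q\setminus W_{p-1})$, (1) gives $1/G\le|z_a|\le RG\le Q/2$. Therefore $|z_a-z'_a|\le\delta<|z_a|$, and the signs agree. This gives (ii).

By (i) and (ii), the contribution of any one interval to $g$ changes by at most $2Q^3\delta$ between $z$ and $z'$. This bound is trivial if the interval is a block of neither point, or if $\delta>1/Q$. Thus $g$ is $\Lambda$-Lipschitz on $X$, with $\Lambda=2d^2Q^3$.

Extend $g$ to $\mathbb R^A$ by $z\mapsto\inf_{z'\in X}\big(g(z')+\Lambda D_Q(z,z')\big)$, truncate the values to $[-1,1]$, and take the odd part. The result $\tilde g$ is odd, is $\Lambda$-Lipschitz for $D_Q$, and agrees with $g$ on $X$.

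Fix a Lipschitz function $\beta$ that vanishes outside $(1,2)$ and has $\int\beta(t)\,dt/t=1$. Let $\tau(z)$ be $\lambda_j(z)$ truncated to $[1,2]$, and put

$$\Phi(z)=\beta(\tau(z))\ \tilde g\big(z/\tau(z)\big).$$

The function $\tau$ is even and 1-Lipschitz for $D_{2Q}$. For $t,t'\in[1,2]$ we have

$$D_Q(z/t,z'/t)\le D_{2Q}(z,z'),\qquad D_Q(z/t,z/t')\le2Q|t-t'|.$$

So $\Phi$ is odd and has a moderate Lipschitz constant for $D_{2Q}$. For $z=z(\xi)$ with $\lambda_j>0$ we get $J\Phi(z)=\tilde g(z/\lambda_j)=g(\xi)$. If $\lambda_j=0$, both $J\Phi(z)$ and $g(\xi)$ vanish. Lemma 3 completes the proof. □

We now turn these approximations into exact statements. Assign to each index $j$ and each type $T$ an arbitrary *label* $\ell(j,T)\in\{0,1\}^r$.

**Lemma 5** *There is a 2-LP with a moderate first layer whose outputs form $2d^2$ registers $(s,j,\pm)$, each consisting of a flag and $r$ data bits, such that for all $\xi\neq0$:*

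*(i) if the flag of $(s,j,\pm)$ is on, then $j$ lies in an $s$-block whose type $T$ has the indicated sign, and the data bits equal $\ell(j,T)$;*

*(ii) if $j$ lies in a clear $s$-block, then the flag of $(s,j,+)$ or of $(s,j,-)$ is on.*

**Proof**
For the flag, apply Lemma 4 to all types of the indicated sign, and output $\Theta(h-3/4)$, where $h$ is the resulting sign sum. For data bit $i$, apply it to the types of that sign with $\ell(j,T)_i=1$, and output $\Theta(h-1/4)$.

A clear block gives $h\ge0.9$ for one of the two flags. If a flag is on, the block exists, has the indicated sign and has weight at least $0.65$. For each data bit, $g$ is then at least $0.65$ or exactly 0, according to the label. □

Call $s$ *complete* if a register $(s,j,\pm)$ is flagged for every $j>j_0$. In that case the $s$-blocks partition $\{j_0+1,\dots,d\}$. By Lemma 1(i) a complete $s$ exists. It can be recognized from the flags, since $j_0+1$ is the least index $j$ of a flagged register.

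### 2.3 Locating And Rounding A Point

We use the following bound [3]. Linear functionals induce at most

$$2\sum_{i<k}\binom{P-1}{i}\le P^k\tag{5}$$

sign patterns without zeros on $P\ge2$ vectors in $\mathbb R^k$.

**Theorem 1** *For any $n$ affine functions on $\mathbb R^N$ there is a 2-LP with $O(N^2\log n)$ outputs such that points with the same output lie in the same cell.*

**Proof**
Given $W_{p-1}$ and the length $k=q-p+1$ of a block, there are at most $n^k$ choices for $W_q$. By Lemma 1(ii), $\sigma$ is induced by a functional on $W_q/W_{p-1}$, so (5) leaves at most $n^k$ choices for $\sigma$. Thus, given $W_{p-1}$ and $k$, the type has a name of $2k\lceil\log n\rceil$ bits.

Divide this name equally among the labels $\ell(p,T),\dots,\ell(q,T)$, and add to each label a bit that tells whether $j=q$. Lemma 5 gives a 2-LP $f$ with $4d^2(\lceil\log n\rceil+1)$ outputs.

Suppose first that $a\cdot\xi\ne0$ for all $a\in A$, so that $j_0=0$. Choose a complete $s$. Its registers show the blocks, and starting from $W_0=\{0\}$ we decode their types in increasing order. This yields the sign of every $a\cdot\xi$.

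For general $\xi$, fix $v$ with $a\cdot v\ne0$ for all $a\in A$. For all sufficiently small $\varepsilon>0$, a node $\Theta(\omega\cdot(\xi+\varepsilon v))$ equals $\Theta(\omega\cdot\xi)$ if $\omega\cdot v\ge0$, and $1-\Theta(-\omega\cdot\xi)$ otherwise. Hence $\xi\mapsto\lim_{\varepsilon\downarrow0}f(\xi+\varepsilon v)$ is again a 2-LP. The same holds for $-v$. Placed side by side, these two networks determine the signs of $a\cdot(\xi+\varepsilon v)$ and $a\cdot(\xi-\varepsilon v)$ for small $\varepsilon$. If the two signs differ, then $a\cdot\xi=0$. Otherwise both equal $\operatorname{sgn}(a\cdot\xi)$. □

These names may be hard to decode. For integer coefficients, longer labels reduce the decoding to one addition.

**Theorem 2** *For all $N,L\ge1$ there is a 5-LP that maps each $x\in\mathbb R^N$ to the binary representation of integers $v_1,\dots,v_N$ and $v_d>0$ with the following property. Every affine function with integer coefficients of absolute value at most $2^L$ has the same sign at $x$ as at $\tilde x=(v_1,\dots,v_N)/v_d$. The first layer has $2^{(N+L)^{O(1)}}$ nodes, and the other layers have $(N+L)^{O(1)}$ nodes.*

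**Proof**
Let $A$ consist of all nonzero integer vectors of norm at most $2^L$. By Cramer's rule we may take $R=d\cdot d!\,2^{dL}$, so moderate quantities are at most $2^{(N+L)^{O(1)}}$.

For a type $T=(W',W,\sigma)$, Lemma 1(ii) shows that the system

$$a\cdot u=0\quad(a\in A\cap W'),\qquad\sigma_a\,a\cdot u\ge1\quad(a\in A\cap(W\setminus W'))$$

is feasible. Applying Cramer's rule to a minimal face and clearing the denominator gives an integer solution $u_T$ with $\|u_T\|\le d!\,2^{dL}$.

Put $H=2d^3d!\,2^{(d+1)L}$, and let the label $\ell(j,T)$ represent the vector $H^ju_T$. Let $v$ be the sum of the contents of all flagged registers. This sum has at most $d^2$ terms. We claim that $\operatorname{sgn}(a\cdot v)=\operatorname{sgn}(a\cdot\xi)$ for all $a\in A$.

Let $a\in W_i\setminus W_{i-1}$. If $i\le j_0$, then $a\cdot\xi=0$. In this case $a\in W_{p-1}$ for every block $[p,q]$, so $a\cdot v=0$.

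Now let $i>j_0$. A flagged register with $j\ge i$ belongs to a block with $a\in W_q$. Its contribution to $a\cdot v$ is therefore zero or has the sign of $a\cdot\xi$. Some register with $j=i$ is flagged. For its block $a\notin W_{p-1}$, so it contributes at least $H^i$ in absolute value. The registers with $j<i$ together contribute at most

$$d^2\cdot H^{i-1}\cdot d\,2^L\cdot d!\,2^{dL}=H^i/2$$

in absolute value. This proves the claim. Taking for $a$ the last unit vector gives $v_d>0$.

The first two layers are those of Lemma 5, with labels in two's complement of sufficient length. The third layer takes the conjunction of each data bit with its flag. The sum of polynomially many integers of polynomial length is computed by a threshold circuit of depth two and polynomial size [13]. This supplies the last two layers. □

## 3 The Width Of The Second Layer

**Corollary 1** *Every function $\mathbb R^N\to\{0,1\}^K$ that is constant on the cells of $n$ affine functions is computed by a 4-LP with $O(N^2\log n)$ nodes in its second layer. It is also computed by a perceptron in which every layer but the first has $K+O(N^2\log n)$ nodes.*

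**Proof**
Start with the 2-LP of Theorem 1. For the first statement, use one third-layer node to recognize each output pattern, and take disjunctions in the fourth layer. For the second, let each further layer copy the pattern and compare it with one candidate, while $K$ nodes accumulate the disjunctions. □

For a problem with $l$ affine constraints per solution we have $n\le|F|^2+l|F|$. For the traveling salesman problem on $k$ cities, the second layer thus shrinks from the $k!$ nodes of [16] to $O(k^5\log k)$.

Our lower bounds must hold for first layers of any size. They use inputs that are spread over several scales.

**Lemma 6** *Consider a perceptron with first-layer nodes $\Theta(\omega\cdot\xi)$. Let $P_1,\dots,P_k\subseteq\mathbb R^d$ be finite sets such that each $\omega$ is orthogonal to all or to none of the points of each $P_i$. For sufficiently small $\varepsilon>0$, on the inputs $\xi=\sum_i\varepsilon^{i-1}\xi_i$ with $\xi_i\in P_i$, each first-layer node depends on at most one $\xi_i$.*

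**Proof**
If $\omega$ is orthogonal to all the sets, the node is constant. Otherwise let $P_i$ be the first set to which it is not. For small $\varepsilon$ the node equals $\Theta(\omega\cdot\xi_i)$. There are only finitely many nodes and inputs. □

Let $w(N,n)$ be the least $w$ such that every union of cells of any $n$ affine functions on $\mathbb R^N$ is classified by a perceptron, of any depth, with at most $w$ nodes in its second layer.

**Theorem 3** *The numbers $w(2,n)$ are bounded. There are absolute constants $c_1,c_2,c_3>0$ such that for $N\ge3$ and $n\ge c_3N$,*

$$c_1N\log(n/N)\le w(N,n)\le c_2N^2\log n.$$

**Proof**
Let $N=2$, so that $d=3$, and let $s$ be complete. Consider the type $T$ of the $s$-block that contains $\max(2,j_0+1)$. It includes whichever of $W_1$ and $W_2$ occur in the type of any $s$-block. Every other $s$-block has length one, so by Lemma 1(ii) its type is determined by its subspaces and its sign. Hence $T$ and the six flags belonging to $s$ determine the cell.

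Take as the label of $T$ the table of $2^6$ bits that gives, for each pattern of these flags, the class of that cell. The $18\cdot65$ outputs of Lemma 5 then determine the class of $x$, and two more layers compute it.

For $N\ge3$ the upper bound is Corollary 1. For the lower bound put $k=\lceil N/2\rceil\ge2$ and $M=\lfloor n/k\rfloor$. Arrange $2k$ coordinates of $\xi=(x,1)$ in pairs $(\alpha_i,\beta_i)$, where $\alpha_1$ is the constant coordinate. Take the functions $\beta_i-l\alpha_i$ for $1\le i\le k$ and $1\le l\le M$. For each $(l_1,\dots,l_k)\in\{1,\dots,M\}^k$, the points with $\alpha_i>0$ and $l_i-1<\beta_i/\alpha_i<l_i$ for all $i$ lie in one cell. These $P=M^k$ cells are distinct, so they can be classified in $2^P$ ways.

Given a perceptron, let $P_i$ consist of $M$ points $(1,t)$ in the $(\alpha_i,\beta_i)$-plane, with one $t$ in each interval $(l-1,l)$. After excluding finitely many values of $t$, the hypothesis of Lemma 6 holds. On the resulting inputs each second-layer node is a threshold function of the $kM$ indicators of the events $l_i=l$. Its bias can be shifted to avoid ties and then absorbed into the weights. By (5), it computes one of at most $P^{kM}$ functions of $(l_1,\dots,l_k)$.

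The later layers compute a Boolean function of $w=w(N,n)$ bits. Therefore

$$2^P\le P^{kMw}\,2^{2^w}.$$

If $w\le\log P-1$, this gives $M^{k-1}\le2k^3\log^2M$, which is false for $M\ge2^{12}$. Hence $w>k\log M-1$. □

## 4 The Complexity Of Perceptrons With One Wide Layer

A family of combinatorial optimization problems is called *linear* if there is an $L$ such that:

- $K$ and $L$ are bounded by a polynomial in $N$;
- each cost $c(y;\cdot)$ is affine, with integer coefficients of absolute value at most $2^L$;
- $I$ and the sets $\{x\in I:y\in F(x)\}$ are Boolean combinations of inequalities with such coefficients.

The sorting, knapsack and traveling salesman problems of [16] are linear. We call a family of perceptrons *slim* if the number of nodes outside the first layer is bounded by a polynomial in $N$.

**Theorem 4** *Suppose that a linear problem is solved on rational instances, written in binary, in polynomial time or by Boolean circuits of polynomial size. Then it has slim exact perceptrons with $2^{N^{O(1)}}$ nodes in the first layer. If it is solved by threshold circuits of polynomial size and constant depth, then the number of layers is constant.*

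**Proof**
Apply Theorem 2 with $L+1$ in place of $L$. For $x\in I$ we get $\tilde x\in I$ and $F(\tilde x)=F(x)$, and every cost difference has the same sign at $x$ and at $\tilde x$. So both instances have the same optimal solutions. The instance $\tilde x$ has polynomial length. Append the circuit that solves it, realizing each gate by a node and inserting copying nodes where a wire skips a layer. □

In particular, the assignment problem needs at least $(k-1)!$ nodes in the first layer and only $k^{O(1)}$ nodes in all other layers together. The perceptron also inherits any preference among optimal solutions that the circuit obeys.

One might suspect that an unlimited first layer makes every problem slim. To examine this we take two problems of [16]. In the *knapsack problem* we maximize $x\cdot y$ subject to $x\cdot y\le1$ and $y\in\{0,1\}^N$, for given $x\ge0$. In the *traveling salesman problem* we seek a shortest tour for a given nonnegative distance matrix, which need not be symmetric.

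**Theorem 5** *The following statements are equivalent.*

*(i) The knapsack problem has slim exact perceptrons.*

*(ii) The traveling salesman problem has slim exact perceptrons.*

*(iii) $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$, that is, every language in $\mathcal{NP}$ has Boolean circuits of polynomial size.*

**Proof**
On rational instances both problems are solvable in polynomial time with an $\mathcal{NP}$ oracle. So (iii) implies (i) and (ii) by Theorem 4.

Assume (i). Let $Y\subseteq\{0,1\}^k$ be the set of words of length $k$ in a language in $\mathcal{NP}$. We may assume $Y\ne\emptyset$. The Cook–Levin theorem and the standard reduction to subset sum [12] give a positive integer vector $a$ of polynomial dimension and an integer $B$ with the following property: the 0–1 solutions of $a\cdot y=B$, restricted to their first $k$ coordinates, form exactly $Y$. For $u\in\{0,1\}^k$ consider the instance

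$$x(u)=\frac{a}{B+1/2}+\sum_{i=1}^k\varepsilon^i(2u_i-1)e_i,$$

where the $e_i$ are unit vectors. For small $\varepsilon$ its entries are positive, and its feasible solutions are those with $a\cdot y\le B$. Its optimal solutions satisfy $a\cdot y=B$ and, subject to this, maximize $\sum_i\varepsilon^i(2u_i-1)y_i$. Hence $u\in Y$ if and only if the first $k$ outputs of the perceptron equal $u$.

A single point, or a pair of opposite points, always satisfies the hypothesis of Lemma 6. So for small $\varepsilon$ each first-layer node is constant or equals some $u_i$ or $1-u_i$. Each second-layer node is then a threshold function of $u$. After removing the first layer, we have polynomially many threshold gates, each with polynomially many inputs. A threshold function of $r$ bits has integer weights of $O(r\log r)$ bits [11], and hence a Boolean circuit of polynomial size. This proves (iii).

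Assume (ii). The standard reduction to directed Hamiltonian paths [12], with an arc added from the last vertex to the first, gives a graph of polynomial size with $k$ marked arcs. The incidence vectors of its Hamiltonian cycles on the marked arcs form exactly $Y$. Give the arcs of the graph length 1 and all other pairs length 2, and subtract $\varepsilon^i(2u_i-1)$ from the length of marked arc $i$. For small $\varepsilon$, an optimal tour has incidence vector $u$ on the marked arcs if and only if $u\in Y$. The same argument now gives (iii). □

## Concluding Remarks

The size of an exact perceptron has two separate sources. The first layer has to reproduce the geometry of the problem, and this can require exponentially many nodes for easy problems. The other layers need only be polynomially larger than a Boolean circuit for rational instances. For the two hard problems of Theorem 5, no first layer can relieve them of that Boolean work.

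The construction is an existence result. Its first layer is found by sampling and can be much larger than that of [16]. The number of connections into the second layer is correspondingly large.

Theorem 3 gives the order of $w(N,n)$ in every fixed dimension $N\ge2$, but it leaves a factor of about $N$ open when the dimension grows. This factor comes from using all $d$ thresholds $t_s$ at once, although one of them suffices for each input. We do not know whether it can be avoided.
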